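# Short Proofs of the Jain–Vazirani Theorems for Metric Facility Location and k-Median Using Tolls and a Queue

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs that metric uncapacitated facility location can be approximated within a factor of 3 in time $O(m\log m)$, and metric $k$-median within a factor of 6 in time $O(m(L+\log n))$. Here $n$ counts cities and facilities, $m$ counts city–facility pairs, $L$ is the logarithm of the ratio of the largest to the smallest positive connection cost, and time is measured in arithmetic operations. Both guarantees hold against the standard LP-relaxations. These are the main results of Jain and Vazirani, with a factor of $\log m$ removed from the second running time. Both follow from one inequality for a potential function. The $k$-median algorithm needs no binary search and no rounding: it keeps the last $k$ facilities opened, and doubles the price of a facility after every $k$ openings. Raising the price more slowly gives a factor of $3+\epsilon$, within the same asymptotic time for each fixed $\epsilon>0$.

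## 1 Introduction

In the uncapacitated facility location problem one opens some facilities and connects every city to one of them, paying for both the openings and the connections. In the $k$-median problem opening is free, but at most $k$ facilities may be used. Throughout this paper, connection costs obey the triangle inequality. The first constant factor algorithms for the two problems were based on LP-rounding [15, 7]. Jain and Vazirani [11] then gave fast combinatorial algorithms. They proved a factor of 3 for facility location in time $O(m\log m)$, in the strong form where a dual solution pays in full for the open facilities (their Theorems 7 and 8). From this they derived a factor of 6 for $k$-median in time $O(m\log m(L+\log n))$ (their Theorem 12). We prove these guarantees, running times included, with simpler algorithms and simpler arguments. The only outside fact used is weak LP-duality.

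The facility location algorithm of [11] grows a dual solution in continuous time and then prunes the facilities with an independent set computation. The simplest alternative we know of is the algorithm of Mettu and Plaxton [13], as analyzed and modified by Archer, Rajagopalan and Shmoys [2]. It assigns a radius to each facility and selects well separated balls in order of increasing radius. The analysis then distinguishes cities according to whether they lie in a selected ball.

We keep the radii, in the form of *tolls*, and let the cities make the selection. Each city in turn either uses an open facility or pays a toll to open a new one, whichever is cheaper. The order of the cities is arbitrary, and the analysis is a single application of the triangle inequality, with no cases.

The larger saving is for $k$-median. The argument of [11], which is also the textbook argument [16], has five steps. It finds two nearly equal facility prices by binary search, mixes the two resulting solutions, bounds the error due to the difference in prices, rounds the mixture, and derandomizes the rounding. We need none of these. Our analysis of an opening remains valid if earlier facilities are closed, so we can keep the open facilities in a queue of length $k$ and drop the oldest whenever it overflows. The guarantee is then a chain of four inequalities.

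Several ingredients come from earlier work:

- Our tolls are twice the radii of [13], computed for scaled opening costs. The scaling, and the idea of reading a dual solution off the radii, are due to [2].
- Minima of distance plus radius were used as lower bounds by Berns, Hegeman and Pemmaraju [4].
- Paying for a facility out of the savings it brings to cities is the accounting of the greedy algorithm of Jain, Mahdian, Markakis, Saberi and Vazirani [10].
- Replacing the bound $k$ by a price is the Lagrangian relaxation of [11].

The closest precursor of our $k$-median algorithm is that of Ahmadian, Norouzi-Fard, Svensson and Ward [1]. It also raises the price gradually, and passes between solutions for consecutive prices so as to open exactly $k$ facilities. It takes very small price steps and needs an elaborate procedure to keep consecutive dual solutions close. Earlier, [2] had bounded the integrality gap by 3 through a continuity argument that does not yield a polynomial time algorithm. What we add is the selection rule with its analysis, the queue, and the observation that multiplying the price by $\theta$ costs only a factor of $\theta$.

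Local search gives another short route to a constant factor for $k$-median [3, 9]. However, its standard analysis compares against the integral optimum and does not give the running time of [11]. Better factors than ours are known with larger running times: for example 1.488 for facility location [12] and $2+\epsilon$ for $k$-median [8, 6]. Recent preprints announce factors below 2 for the latter [5, 14]. Our aim is simplicity, and we do not improve on these factors.

## 2 The metric uncapacitated facility location problem

We are given nonempty sets $F$ of facilities and $C$ of cities, opening costs $f_i\ge 0$, and connection costs $c_{ij}\ge 0$. The triangle inequality is needed only in its bipartite form:

$$c_{iu}\le c_{su}+c_{sj}+c_{ij}\qquad\text{for all } i,s\in F \text{ and } u,j\in C. \tag{1}$$

For $I\subseteq F$, let $d(j,I)=\min_{i\in I}c_{ij}$, with $d(j,\emptyset)=\infty$. Write

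$$c(I)=\sum_{j\in C}d(j,I),\qquad f(I)=\sum_{i\in I}f_i .$$

The goal is to minimize $c(I)+f(I)$. As in [11], put $n_c=|C|$, $n_f=|F|$, $n=n_c+n_f$ and $m=n_cn_f$. We write $a^+$ for $\max(a,0)$. Arithmetic operations and comparisons take unit time.

The standard LP-relaxation is

$$\begin{aligned}\text{minimize}\quad&\sum_{i,j}c_{ij}x_{ij}+\sum_i f_iy_i\\ \text{subject to}\quad&\forall j:\ \sum_i x_{ij}\ge 1\\ &\forall i,j:\ 0\le x_{ij}\le y_i\end{aligned}\tag{2}$$

and its dual is

$$\begin{aligned}\text{maximize}\quad&\sum_j\alpha_j\\ \text{subject to}\quad&\forall i,j:\ \alpha_j-\beta_{ij}\le c_{ij}\\ &\forall i:\ \sum_j\beta_{ij}\le f_i\\ &\forall i,j:\ \alpha_j,\beta_{ij}\ge 0 .\end{aligned}\tag{3}$$

### 2.1 Tolls and budgets

Define the *toll* of facility $i$ by

$$t_i=\min_{\emptyset\ne T\subseteq C}\ \frac{3f_i+2\sum_{j\in T}c_{ij}}{|T|}. \tag{4}$$

Thus $t_i\ge0$, and $\sum_{j\in T}(t_i-2c_{ij})\le 3f_i$ for every $T\subseteq C$, with equality for a minimizer in (4). Maximizing the left side over $T$ gives

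$$\sum_{j\in C}(t_i-2c_{ij})^+=3f_i. \tag{5}$$

The *budget* of city $j$ is

$$p_j=\min_{i\in F}\,(c_{ij}+t_i).$$

Fix a facility attaining this minimum and call it the *favorite* of $j$. A set $I\subseteq F$ *satisfies* $j$ if $d(j,I)\le p_j$. Any set containing the favorite of $j$ satisfies $j$.

### 2.2 The algorithm

**Algorithm 1**

Start with $I=\emptyset$ and go through the cities in any order. If the current city is not satisfied by $I$, add its favorite to $I$. At the end, open $I$ and connect each city to a nearest facility in $I$.

### 2.3 Analysis

**Lemma 2** *The values $\alpha_j=p_j/3$ and $\beta_{ij}=(t_i-2c_{ij})^+/3$ are feasible for (3).*

**Proof:** They are non-negative, and $\sum_j\beta_{ij}=f_i$ by (5). Since $p_j\le c_{ij}+t_i$, we have $3(\alpha_j-c_{ij})\le t_i-2c_{ij}\le 3\beta_{ij}$. □

Define the *potential* of a set $I\subseteq F$ by

$$\Phi(I)=\sum_{j\in C}\min\big(p_j,\,d(j,I)\big).$$

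Then $\Phi(\emptyset)=3\sum_j\alpha_j$, and $\Phi(I)=c(I)$ whenever $I$ satisfies every city. The next lemma is the heart of the paper.

**Lemma 3** *Let $I\subseteq F$ be any set that does not satisfy city $u$, and let $s$ be the favorite of $u$. Then*

$$\Phi(I\cup\{s\})\le\Phi(I)-3f_s .$$

**Proof:** Waive the tolls of the facilities in $I$: put $\tau_i=0$ for $i\in I$ and $\tau_i=t_i$ otherwise. The contribution of city $j$ to $\Phi(I)$ is then $q_j=\min_{i\in F}(c_{ij}+\tau_i)$. Adding $\tau_i$ to both sides of (1) and minimizing over $i$ gives

$$q_u\le c_{su}+c_{sj}+q_j .$$

Since $u$ is not satisfied, $q_u=p_u=c_{su}+t_s$. Hence $q_j\ge t_s-c_{sj}$ for every city $j$. Adding $s$ to $I$ therefore lowers the contribution of $j$ by

$$(q_j-c_{sj})^+\ge(t_s-2c_{sj})^+ .$$

By (5), the right sides sum to $3f_s$. □

**Theorem 4** *The output $I$ of Algorithm 1 and the dual solution of Lemma 2 obey*

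$$c(I)+3f(I)\le 3\sum_{j\in C}\alpha_j .$$

**Proof:** The potential starts at $3\sum_j\alpha_j$. By Lemma 3 it falls by at least $3f(I)$ in total. Each city is satisfied from the end of its turn onwards, so the potential ends at $c(I)$. □

### 2.4 Running time

Sort the edges at each facility by cost, in total time $O(m\log m)$. Among sets $T$ of a given size, the best one in (4) consists of the cities nearest to $i$. Prefix sums therefore give all tolls in $O(m)$ time, and one more pass over the edges gives all budgets and favorites. The values $d(j,I)$ are updated in $O(n_c)$ time after each of the at most $n_f$ openings. Together with Theorem 4 and weak duality, this proves:

**Theorem 5** *For the metric uncapacitated facility location problem, Algorithm 1 finds in time $O(m\log m)$ a solution costing at most 3 times the optimum of (2).*

### 2.5 Tight example

The metric used in the tight example of [11] also serves here. Take $N$ cities and two facilities. Let $c_{2j}=1$ for all $j$, $c_{11}=1$, and $c_{1j}=3$ for $j>1$. Set $f_1=0$ and $f_2=1$, so that $t_1=2$ and $t_2=2+3/N$.

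If city 1 goes first, it opens facility 1. Every budget is at least 3, so nothing else is opened and the cost is $3N-2$. Opening only facility 2 costs $N+1$.

## 3 The metric k-median problem

Now there are no opening costs. We are given an integer $k$ with $1\le k\le n_f$, and must minimize $c(I)$ subject to $|I|\le k$.

We may assume that some connection cost is positive. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive connection costs, and let $L=\log_2(c_{\max}/c_{\min})$. For integer costs, $L$ is at most the number of bits in the largest cost.

The LP-relaxation is (2) with all $f_i=0$ and the extra constraint $\sum_i y_i\le k$. Denote its optimum by $\mathrm{LP}_k$. Its dual is

$$\begin{aligned}\text{maximize}\quad&\sum_j\alpha_j-zk\\ \text{subject to}\quad&\forall i,j:\ \alpha_j-\beta_{ij}\le c_{ij}\\ &\forall i:\ \sum_j\beta_{ij}\le z\\ &\forall i,j:\ \alpha_j,\beta_{ij},z\ge 0 .\end{aligned}\tag{6}$$

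### 3.1 The high level idea

Give every facility the same opening cost $z\ge0$, called the *price*. Section 2 then defines tolls, budgets, favorites and satisfaction *at price $z$*, and a potential $\Phi_z$. The solution of Lemma 2, together with $z$, is feasible for (6). By weak duality,

$$\Phi_z(\emptyset)-3zk\le 3\,\mathrm{LP}_k\qquad\text{for every } z\ge0. \tag{7}$$

So $k$ openings at price $z$ bring the potential down to $3\,\mathrm{LP}_k$ or less, whatever $z$ may be. If they also satisfy every city, we are done. Otherwise we raise the price, which makes cities easier to satisfy, and replace the old facilities one at a time. The solution then involves only two consecutive prices, and we lose only their ratio.

### 3.2 The algorithm

The algorithm has a parameter $\theta>1$. The choice $\theta=2$ gives the factor 6. Let

$$z_0=\Big(1-\frac1\theta\Big)\frac{c_{\min}}{3k}.$$

**Algorithm 6**

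Start with an empty queue $I$ of facilities. For $z=z_0,\ \theta z_0,\ \theta^2z_0,\dots$, run a *phase* consisting of $k$ repetitions of the following steps.

1. If $I$ satisfies every city at price $z$, output $I$ and stop.
2. Otherwise pick any unsatisfied city, and append its favorite at price $z$ to $I$.
3. If $I$ now has $k+1$ members, delete the oldest.

The favorite of an unsatisfied city is not in $I$, so the members of the queue are always distinct. The output has at most $k$ members. Termination is shown in Section 3.4.

### 3.3 Analysis

**Lemma 7** *For all $A\subseteq F$ and $z\ge0$, we have $\Phi_{\theta z}(A)\le\theta\,\Phi_z(A)$.*

**Proof:** By (4), each toll at price $\theta z$ is at most $\theta$ times its value at price $z$. The same then holds for each budget, and hence for each term of the potential. □

**Lemma 8** *The output $I$ of Algorithm 6 has $c(I)\le 3\theta\,\mathrm{LP}_k$.*

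**Proof:** Suppose the algorithm stops in a phase other than the first, and write its final price as $\theta z$. The previous phase appended $k$ facilities at price $z$. Hence $I$ consists of a set $A$ appended at price $z$, followed by a set $B$ appended at price $\theta z$, with $|A|+|B|=k$.

Rebuild $I$ from the empty set, oldest member first. When a member $s$ last entered the queue, it was the favorite of a city that the queue did not satisfy. All older members of $I$ were in the queue at that moment, so they do not satisfy this city at that price either. Lemma 3 therefore applies to every step of the rebuilding, at price $z$ for members of $A$ and at price $\theta z$ for members of $B$. Since $I$ satisfies every city at price $\theta z$,

$$\begin{aligned}c(I)=\Phi_{\theta z}(A\cup B)&\le\Phi_{\theta z}(A)-3\theta z|B|&&\text{by Lemma 3}\\ &\le\theta\,\big(\Phi_z(A)-3z|B|\big)&&\text{by Lemma 7}\\ &\le\theta\,\big(\Phi_z(\emptyset)-3zk\big)&&\text{by Lemma 3}\\ &\le 3\theta\,\mathrm{LP}_k&&\text{by (7).}\end{aligned}$$

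If instead the algorithm stops in the first phase, then (7) gives

$$c(I)\le\Phi_{z_0}(\emptyset)\le 3\,\mathrm{LP}_k+(1-1/\theta)\,c_{\min}.$$

Either $c(I)=0$, or $c_{\min}\le c(I)$ and rearranging gives $c(I)\le3\theta\,\mathrm{LP}_k$. □

### 3.4 Running time

Once $3z\ge n_cc_{\max}$, every toll is at least $c_{\max}$ by (4), so any nonempty set satisfies every city. Such a price exceeds $z_0$, so the queue is nonempty by then and the algorithm stops. The number of phases is therefore at most

$$1+\Big\lceil\log_\theta\frac{n_cc_{\max}}{3z_0}\Big\rceil=1+\Big\lceil\log_\theta\frac{k\,n_c\,2^L}{1-1/\theta}\Big\rceil .$$

The edges are sorted only once, in time $O(m\log m)=O(m\log n)$. At the start of a phase we compute tolls, budgets and favorites in $O(m)$ time, as in Section 2.4. Within the same time we count, for each city $j$, the members $i$ of the queue with $c_{ij}\le p_j$. A city is unsatisfied exactly when its count is zero.

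Finding such a city takes $O(n_c)$ time, and so does updating the counts after an insertion or a deletion. A phase thus takes $O(m+kn_c)=O(m)$ time. Taking $\theta=2$ or $\theta=1+\epsilon/3$ in Lemma 8, we obtain:

**Theorem 9** *For the metric $k$-median problem, Algorithm 6 with $\theta=2$ finds a set of at most $k$ facilities of cost at most $6\,\mathrm{LP}_k$, in time $O(m(L+\log n))$. With $\theta=1+\epsilon/3$, where $0<\epsilon\le1$, the cost is at most $(3+\epsilon)\,\mathrm{LP}_k$ and the time is $O(\epsilon^{-1}m(L+\log(n/\epsilon)))$.*

## 4 A common generalization

Jain and Vazirani also obtain a factor of 6 for minimizing $c(I)+f(I)$ subject to $|I|\le k$. Algorithm 6 handles this problem if, at price $z$, facility $i$ is given the opening cost $f_i+z$. In this section $c_{\min}$, $c_{\max}$ and $L$ refer to the positive connection and opening costs together. We write $\mathrm{LP}_k$ for the optimum of (2) with the constraint $\sum_iy_i\le k$ added.

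The second constraint of (6) becomes $\sum_j\beta_{ij}\le f_i+z$, so (7) still holds. Lemma 7 holds because $f_i+\theta z\le\theta(f_i+z)$. With $A$ and $B$ as in the proof of Lemma 8, the same steps give

$$c(I)+3f(B)+3\theta z|B|\ \le\ \Phi_{\theta z}(A)\ \le\ \theta\big(\Phi_z(\emptyset)-3f(A)-3z|A|\big).$$

By (7), it follows that $c(I)+3f(I)\le3\theta\,\mathrm{LP}_k$.

If the algorithm stops in the first phase, nothing has been deleted, and Lemma 3 and (7) give

$$c(I)+f(I)\le\Phi_{z_0}(\emptyset)\le 3\,\mathrm{LP}_k+(1-1/\theta)\,c_{\min}.$$

The left side is either zero or at least $c_{\min}$, so it is at most $3\theta\,\mathrm{LP}_k$. Section 3.4 applies unchanged.

**Theorem 10** *The factors and running times of Theorem 9 hold for metric facility location with at most $k$ open facilities, with $L$ and $\mathrm{LP}_k$ as defined in this section.*

## 5 Discussion

Lemma 3 assumes nothing about how the set $I$ was obtained, and its hypothesis passes to subsets of $I$. The first property lets Algorithm 1 take the cities in any order. The second lets Algorithm 6 close facilities without invalidating the analysis of those that remain.

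Two questions are left open. Can the loss of $\theta$ be removed, giving a factor of exactly 3 for $k$-median in comparable time? And is there an opening rule with these two properties that matches the factor 2 obtained in [10] for the Lagrangian relaxation? If its potential also obeyed Lemma 7, the queue would give a short proof of the factor $2+\epsilon$ for $k$-median.
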